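# ON THE TESTABILITY OF THE NULL FAMILY OF A ROUGHNESS PENALTY

Claude

*Autonomous unpublished manuscript*

A roughness penalty on the logarithm of a density singles out a null family, on which the penalty vanishes. In several dimensions these families include independence, conditional independence and many other infinite-dimensional models. We consider all penalties formed from finitely many homogeneous constant-coefficient operators on a bounded convex domain. Densities are positive and smooth, with no bounds on their derivatives. An algebraic condition on the operators is shown to be necessary and sufficient for the null family to have tests that are valid at every sample size and consistent against every alternative. When it fails, there is an alternative against which no test has power exceeding its size. For operators of order at least three, all such alternatives are identified. A single operator satisfies the condition only if it is elliptic, has order one, or expresses bivariate independence in suitable linear coordinates.

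*Key words and phrases.* Roughness penalty, null family, testability, conditional independence, log-linear model, characteristic variety, weak convergence.

## 1. Introduction

Silverman (1982), modifying the method of Good and Gaskins (1971), proposed estimating a density by maximizing $\sum\log f(X_i)-\lambda R(f)$ with a penalty that acts on $\log f$. If several differential operators are allowed, the penalty is

$$R(f)=\sum_j\int_\Omega\{P_j(\partial)\log f\}^2. \tag{1.1}$$

He chose the penalty for its *null family* $\{f:R(f)=0\}$. Heavy smoothing draws the estimate towards this model, and lighter smoothing is meant to show how the data depart from it. This presupposes that a departure can be recognized from data.

On an interval the null family is parametric and there is no difficulty. Silverman also defined his estimator in $\mathbf R^d$, and for $d\ge2$ the null family of a single operator has infinite dimension. The operator $\partial_1\partial_2$ shows what can then happen. On a square it expresses independence, which can be tested consistently (Hoeffding, 1948). On a cube it expresses conditional independence, for which Shah and Peters (2020) proved that no test has power exceeding its size against any alternative.

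This paper determines which null families can be tested, when the $P_j$ are homogeneous and $\Omega$ is bounded and convex. The criterion concerns the complex zeros of the $P_j$. Roughly, the log density may contain arbitrary functions of disjoint groups of variables, but the rest of it must be governed by elliptic equations in the variables left over.

The closest earlier result is that of Shah and Peters; see also Neykov, Balakrishnan and Wasserman (2021) and Sutherland (2026) on the same hypothesis. Topological criteria for testability have been given by Le Cam and Schwartz (1960) and Dembo and Peres (1994), among others. Boeken, Skapinakis, Genin and Mooij (2026) show that, for tests with open decision regions, consistency with uniform control of the level is equivalent to weak closedness of the null hypothesis. Such criteria leave the closure of any given model to be found, and that is the problem addressed here. Our negative results apply to all measurable tests.

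The condition is introduced in Section 2. Section 3 constructs undetectable alternatives when it fails, and Sections 4 and 5 show that the null family is weakly closed when it holds. The main results are in Sections 6 and 7, whose statements can be read directly after Section 2.

## 2. Definitions and motivation

Let $\Omega\subset\mathbf R^d$ be bounded, open and convex, and let $\mathcal P$ be the set of positive $C^\infty$ probability densities on $\Omega$. Observations are independent and identically distributed.

The $P_j$ are finitely many real homogeneous polynomials of positive, possibly different, degrees. The null family depends only on the ideal $I$ that they generate in the real polynomial ring. We call $I$ a *system*, allowing $I=0$. Write $V_I(O)$ for the real smooth functions $g$ on an open set $O$ with $P(\partial)g=0$ for all $P\in I$, and put

$$\mathcal F_I=\{f\in\mathcal P:\log f\in V_I(\Omega)\}.$$

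A test is a measurable function $\phi:\Omega^n\to[0,1]$. The family $\mathcal F_I$ is *testable* if, for each $\alpha\in(0,1)$, there are tests $\phi_n$ such that

$$\sup_{f\in\mathcal F_I}\mathbb E_f\phi_n\le\alpha\ \text{ for all }n,\qquad \mathbb E_q\phi_n\to1\ \text{ for all }q\in\mathcal P\setminus\mathcal F_I .$$

A density $q$ on $\Omega$, not necessarily smooth, is *invisible* for $\mathcal F_I$ if

$$\mathbb E_q\phi\le\sup_{f\in\mathcal F_I}\mathbb E_f\phi\quad\text{for every }n\text{ and every test }\phi .$$

Let $Z=Z(I)\subset\mathbf C^d$ be the cone of common zeros of $I$. For $\zeta\in Z$ put

$$T_\zeta=\{\theta\in\mathbf C^d:\theta\cdot\nabla P(\zeta)=0\text{ for all }P\in I\}.$$

The dot product is bilinear, and it is enough to let $P$ range over the $P_j$. The complexification of a real subspace $U$ is written $U^{\mathbf C}$.

DEFINITION. The system $I$ is *separated* if there are nonzero subspaces $W_1,\dots,W_k$ of $\mathbf R^d$, with $k\ge0$, whose sum $W$ is direct and for which:

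- (S1) $Z\cap\mathbf R^d=\{0\}\cup W_1\cup\dots\cup W_k$;
- (S2) every nonzero $\zeta\in Z$ with $\operatorname{Re}\zeta\in W$ lies in some $W_i^{\mathbf C}$;
- (S3) $T_\zeta=W_i^{\mathbf C}$ for every nonzero $\zeta\in W_i^{\mathbf C}$.

A *function of* $U$ will mean a function of the linear forms $\omega\cdot z$, $\omega\in U$. If $U\subset Z$, every smooth function of $U$ is a solution. Thus (S1) says that the arbitrary functions in the model depend on disjoint groups of linear coordinates.

The following examples show that each of the three requirements can fail. In them $a,b,c$ are arbitrary smooth functions and $\Delta$ is the Laplacian.

| Operators | Form of $\log f$ | Status |
|---|---|---|
| all third derivatives | quadratic | separated |
| $\Delta$ | harmonic | separated |
| $\partial_1^2\partial_2,\ \partial_1\partial_2^2$ in $\mathbf R^2$ | $a(z_1)+b(z_2)+\theta z_1z_2$ | separated |
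| $\Delta_y,\ \partial_x^2\nabla_y$ with $x\in\mathbf R,\ y\in\mathbf R^2$ | $a(x)+h_0(y)+xh_1(y)$, with $h_0,h_1$ harmonic | separated |
| $\partial_1\partial_2(\partial_1-\partial_2)$ in $\mathbf R^2$ | $a(z_1)+b(z_2)+c(z_1+z_2)$ | (S1) fails |
| $\partial_2\Delta$ in $\mathbf R^2$ | $a(z_1)+{}$harmonic | (S2) fails |
| $\partial_2^3$ in $\mathbf R^2$ | $a(z_1)+b(z_1)z_2+c(z_1)z_2^2$ | (S3) fails |

We use three classical facts about homogeneous ideals $I,J$ and convex open sets $O$.

**(F1)** Passing to polynomial solutions is an inclusion-reversing bijection from homogeneous ideals to those vector spaces of polynomials that contain the derivatives and homogeneous components of their members. This is Macaulay's duality: in each degree one takes orthogonal complements for the inner product $P(\partial)p$. In particular, $\mathcal F_I\subset\mathcal F_J$ if and only if $J\subset I$.

**(F2)** Every member of $V_I(O)$ is a locally uniform limit of polynomial solutions.

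**(F3)** $V_{I\cap J}(O)=V_I(O)+V_J(O)$.

The last two follow from theorems of Ehrenpreis and Malgrange; see Hörmander (1990, Section 7.6). For (F2), exponential-polynomial solutions span a dense subspace, and their Taylor polynomials are solutions by homogeneity. For (F3), compatible systems are solvable in $C^\infty(O)$. If $g\in V_{I\cap J}(O)$, the equations $P(\partial)a=0$ for $P\in I$ and $P(\partial)a=P(\partial)g$ for $P\in J$ are compatible.

For linearly independent subspaces $W_1,\dots,W_k$, let $K$ be the ideal of polynomials vanishing on $\{0\}\cup W_1\cup\dots\cup W_k$. Choose linear coordinates

$$z=(x,y),\qquad x=(x^1,\dots,x^k)\in\mathbf R^{d_1},\qquad y\in\mathbf R^{d_2}, \tag{2.1}$$

in which the functions of $W_i$ are the functions of the block $x^i$. Let $\zeta=(\xi,\eta)$ be the dual coordinates. Then $K$ is generated by the components of $\eta$ and the products of two components of $\xi$ from different blocks. It follows directly that $K$ is separated. By (F3), its solutions are the *additive* functions $\sum a_i(x^i)$, understood as constants when $k=0$.

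All our positive results use one test, a neighbourhood procedure of the kind studied by Donoho (1988).

LEMMA 2.1. *For any system $I$ and any $\alpha\in(0,1)$, there are tests of level $\alpha$ on $\mathcal F_I$ whose power tends to one at every density that is not a weak limit of members of $\mathcal F_I$.*

PROOF. Partition $\Omega$ by cubes of side $\varepsilon$. For any distribution on $\Omega$, the expected Wasserstein-1 distance from its empirical distribution is at most $C\{\varepsilon+(n\varepsilon^d)^{-1/2}\}$. It is therefore at most $\varepsilon_n=2Cn^{-1/(d+2)}$. Reject when the distance from the empirical distribution to $\mathcal F_I$ exceeds $\varepsilon_n/\alpha$. Markov's inequality gives the level, and the triangle inequality gives the power. ∎

## 3. Construction of invisible alternatives

Fix a system $I$. For continuous functions on $\mathbf R^d$, write $\ell_\nu\rightsquigarrow\ell$ if the $e^{\ell_\nu}$ are locally uniformly bounded and $\int_Ae^{\ell_\nu}\to\int_Ae^\ell$ for every bounded Borel set $A$. Locally uniform convergence is a special case.

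Let $\mathcal L$ be the smallest class containing $V_I(\mathbf R^d)$ and closed under these limits. By minimality, it is invariant under translations and dilations. It is also closed under addition. Indeed, $\{\ell:\ell+g\in\mathcal L\}$ is closed under limits for every continuous $g$. Apply minimality first with $g\in V_I(\mathbf R^d)$, and then with $g\in\mathcal L$.

Let $\mathcal N$ be the vector space of polynomials all of whose real multiples belong to $\mathcal L$.

LEMMA 3.1. *The space $\mathcal N$ consists of the polynomial solutions of a system $I^*\subset I$, and $V_{I^*}(\mathbf R^d)\subset\mathcal L$. The densities $e^\ell/\int_\Omega e^\ell$ with $\ell\in\mathcal L$, and all members of $\mathcal F_{I^*}$, are invisible for $\mathcal F_I$.*

PROOF. Since $\mathcal N$ is invariant under translations and dilations, it contains the derivatives and homogeneous components of its members. It also contains the polynomial solutions of $I$. The first sentence now follows from (F1) and (F2).

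If $\ell_\nu\rightsquigarrow\ell$, the corresponding $n$-fold product densities are uniformly bounded on $\Omega^n$, and their integrals converge on products of Borel sets. Hence the expectation of every test converges. Invisibility is therefore preserved by these limits, and holds throughout $\mathcal L$.

Invisibility is also preserved by $L^1$ limits. Take the origin in $\Omega$, and let $f\in\mathcal F_{I^*}$. For $0<s<1$, (F2) shows that $\log f(sz)$ is a uniform limit on $\overline\Omega$ of members of $\mathcal N$. Since $f(sz)\to f(z)$ in $L^1(\Omega)$ as $s\uparrow1$, the density $f$ is invisible. ∎

THEOREM 3.1. *The system $I^*$ always satisfies* (S1) *and* (S2). *It also satisfies* (S3) *in either of the following cases:*

- (A) *no member of $\mathcal P\setminus\mathcal F_I$ is invisible, in which case $I^*=I$;*
- (B) *every $P_j$ has degree at least three.*

REMARKS. The first and third steps below use oscillations along characteristic directions, in the manner of compensated compactness (Tartar, 1979). The second confines the density to thin slabs, on which Runge's theorem allows a solution to be chosen separately.

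PROOF. In this proof $Z$ and $T_\zeta$ refer to $I^*$. For homogeneous $P$ of degree $j$ we have $P(\partial)(\omega\cdot z)^j=j!P(\omega)$. Thus, for real $\omega$,

$$(\omega\cdot z)^j\in\mathcal N\ \text{ for all }j\quad\Longrightarrow\quad\omega\in Z. \tag{3.1}$$

*Step 1: condition* (S1). Each nonzero real zero lies in a maximal real subspace contained in $Z$. We show that these subspaces are linearly independent.

If not, take a minimal dependent family $U_1,\dots,U_p$ of them, where $p\ge2$. There are nonzero $\xi_j\in U_j$ with $\sum\xi_j=0$. By minimality, this is the only linear relation among the $\xi_j$, up to a factor. Given $\omega_j\in U_j$ and real $\varepsilon_j$, put $c_j(z)=\tanh(\varepsilon_je^{\omega_j\cdot z})$. Then

$$\sum_j\log\{1+c_j\cos(\nu\xi_j\cdot z)\}\ \rightsquigarrow\ \log\Big(1+2^{1-p}\prod_jc_j\Big).$$

To see this, exponentiate and expand the product. Apart from the constant term, the only terms that do not oscillate have frequencies $\pm\nu\sum\xi_j$. The others vanish in the limit by the Riemann–Lebesgue lemma.

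Each summand on the left is a smooth function of some $U_j$, so the limit belongs to $\mathcal L$. Given real $t$, choose $\varepsilon_j$ of equal modulus with $2^{1-p}\prod\varepsilon_j=t/N$. Add $N$ copies of the limit and let $N\to\infty$. This gives

$$te^{\omega\cdot z}\in\mathcal L\qquad(t\in\mathbf R,\ \omega\in U_1+\dots+U_p).$$

Every power of $\omega\cdot z$ is a locally uniform limit of linear combinations of the functions $e^{s\omega\cdot z}$. By (3.1), $U_1+\dots+U_p\subset Z$, contradicting maximality. So (S1) holds, with $W_1,\dots,W_k$ the maximal subspaces.

*Step 2: condition* (S2). Suppose $\zeta\in Z$ and $0\ne\operatorname{Re}\zeta\in W$. Let $b(z)$ be either $1$ or $\theta\cdot z$ with $\theta\in T_\zeta$. We claim that, for every complex polynomial $\psi$ in two variables,

$$\operatorname{Re}\{b(z)\,\psi(\operatorname{Re}\zeta\cdot z,\ \operatorname{Im}\zeta\cdot z)\}\in\mathcal N. \tag{3.2}$$

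For a positive integer $\nu$, consider the disjoint rectangles

$$\{w\in\mathbf C:|\operatorname{Re}w-j/\nu|\le1/(4\nu),\ |\operatorname{Im}w|\le\nu\},\qquad |j|\le\nu^2 .$$

Their union has connected complement. Runge's theorem gives a polynomial $F_\nu$ that, on the $j$th rectangle, is within $1/\nu$ of $\psi(j/\nu,-\mathrm i(w-j/\nu))$. Hence $F_\nu(w)-\psi(\operatorname{Re}w,\operatorname{Im}w)\to0$ uniformly on bounded parts of the union.

The function $h_\nu=\operatorname{Re}\{b(z)F_\nu(\zeta\cdot z)\}$ solves $I^*$. This is clear for $b=1$. In the other case, for $P$ homogeneous of degree $m$,

$$P(\partial)\{(\theta\cdot z)F(\zeta\cdot z)\}=(\theta\cdot z)P(\zeta)F^{(m)}+\{\theta\cdot\nabla P(\zeta)\}F^{(m-1)} .$$

Write $\operatorname{Re}\zeta=\sum\omega_i$ with $\omega_i\in W_i$, omitting zero terms. Let $\chi\ge0$ be smooth, of period one, not identically zero, and supported within $1/(4k)$ of the integers. Put

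$$g_\nu=h_\nu+\sum_i\log\{\varepsilon_\nu+\chi(\nu\omega_i\cdot z)\}\in V_{I^*}(\mathbf R^d).$$

Choose $\varepsilon_\nu>0$ so small that $e^{g_\nu}$ is within $1/\nu$ of $e^{h_\nu}\prod\chi(\nu\omega_i\cdot z)$ on $|z|\le\nu$.

On a fixed ball and for large $\nu$, the point $\zeta\cdot z$ lies in one of the rectangles whenever $\prod\chi(\nu\omega_i\cdot z)\neq0$. This product converges weakly to a positive constant, because the $\omega_i$ are independent. So $g_\nu$ converges, in the sense of $\rightsquigarrow$, to the function in (3.2) plus a constant. Since $\psi$ may be multiplied by any real number, (3.2) follows.

With $b=1$, (3.1) and (3.2) put the real span of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ in $Z$, and hence in a single $W_i$. A purely imaginary zero is a multiple of a real one. This proves (S2).

*Step 3: condition* (S3). Let $0\ne\zeta\in W_i^{\mathbf C}$. The inclusion $W_i^{\mathbf C}\subset T_\zeta$ is automatic. Multiplying $\zeta$ by $\mathrm i$ if necessary, assume $\xi=\operatorname{Re}\zeta\ne0$. Let $\tau$ be the real or imaginary part of a member of $T_\zeta$. By the maximality of $W_i$, it suffices to show that every $\omega\in W_i+\mathbf R\tau$ belongs to $Z$.

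By (3.2), $(\tau\cdot z)(\xi\cdot z)^j\in\mathcal N$ for all $j$. Put $u=\omega\cdot z$. For smooth $a,b$ of period one, polynomial approximation then shows that $a(\nu\xi\cdot z)u+b(\nu\xi\cdot z)\in\mathcal L$. Letting $\nu\to\infty$ gives

$$\log\int_0^1e^{a(s)u+b(s)}\,ds\in\mathcal L. \tag{3.3}$$

By approximation, (3.3) holds for all bounded measurable $a,b$.

In case (A), Lemma 3.1 and (F1) give $I^*=I$, and every smooth member of $\mathcal L$ solves $I$ on $\Omega$. Taking two-valued $a,b$ shows that $\log(1+\varepsilon e^u)$ is a solution for every $\varepsilon>0$. Differentiation at $\varepsilon=0$ shows that $e^u$ is a solution. Thus $\omega\in Z$.

In case (B), $u^2\in\mathcal N$. Add $-Nu^2$ and a constant to (3.3). With suitable $a,b$ we obtain

$$\log\Big\{(N/\pi)^{1/2}\int_{-A}^{A}e^{tw^j-N(u-w)^2}\,dw\Big\}\in\mathcal L .$$

If $N\to\infty$ and $A\to\infty$ sufficiently slowly, this converges locally uniformly to $tu^j$. Since $t$ and $j$ are arbitrary, (3.1) gives $\omega\in Z$. ∎

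## 4. Separated systems: preliminaries

In this section and the next, $I$ is separated and the coordinates are those of (2.1). The commutative algebra used below can be found in Eisenbud (1995).

LEMMA 4.1. *If $d_2\ge1$, then $I$ contains a homogeneous polynomial $E(\eta)$ that is positive for real $\eta\ne0$. For some $N\geq2$ exceeding the degrees of the $P_j$, there are also homogeneous polynomials*

$$p_l(\xi_l,\eta)=\xi_l^N+\text{terms of lower degree in }\xi_l,\qquad l=1,\dots,d_1,$$

*generating an ideal $J$ such that $V_I(\Omega)=V_K(\Omega)+V_{I+J}(\Omega)$.*

PROOF. By (S1), $I\subset K$. Let $I'=\{P:PK\subset I\}$, a homogeneous ideal containing $I$. We first show that

$$I'\text{ has no zero }\zeta\ne0\text{ with }\operatorname{Re}\eta=0. \tag{4.1}$$

By (S2), such a zero would lie in some $W_i^{\mathbf C}$. Let $w$ be the column of coordinates that vanish on $W_i$. By (S3), a suitable column of generators of $I$ has the form $Aw$, where $A$ is a square polynomial matrix with $\det A(\zeta)\ne0$. Cramer's rule puts the entries of $(\det A)w$ in $I$. The entries of $w$ generate an ideal containing $K$, so $\det A\in I'$. This proves (4.1).

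In particular, $I'$ and the components of $\eta$ have no common zero other than possibly the origin. By the Nullstellensatz and homogeneity, $\mathbf R[\xi,\eta]/I'$ is a finitely generated module over $\mathbf R[\eta]$. This has two consequences.

First, the zeros of $I'\cap\mathbf R[\eta]$ are exactly the projections of the zeros of $I'$. None is real and nonzero, by (4.1) and multiplication by $\mathrm i$. Take the squares of homogeneous generators of $I'\cap\mathbf R[\eta]$, bring them to a common degree with powers of $|\eta|^2$, and add them. This gives $E_0\in I'$, positive for real $\eta\neq0$. Then $E=|\eta|^2E_0\in I$.

Second, for each $l$ the ideal $I'$ contains a homogeneous polynomial in $(\xi_l,\eta)$ that is monic in $\xi_l$. By the Artin–Rees lemma, $(I')^M\cap K\subset I'K\subset I$ for large $M$. Raise the monic polynomials to the power $M$, and multiply by powers of $\xi_l$ to reach a common large degree. Then $J\cap K\subset I$. By (F3), each $g\in V_I(\Omega)$ is $a+h$ with $a\in V_K(\Omega)$ and $h\in V_J(\Omega)$. Since $a$ solves $I$, so does $h$. ∎

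Suppose now that $d_2\ge1$, and let $B_r$ be the ball of radius $r$ about the origin in $\mathbf R^{d_2}$. For a function with the required holomorphic extension, put

$$\|u\|_\rho=\sup\{|u(y+w)|:y\in\overline B_1,\ w\in\mathbf C^{d_2},\ \max_j|w_j|<\rho\}.$$

Interior analyticity for elliptic equations (Hörmander, 1983, Sections 4.4 and 7.1) gives $\rho>0$ and $C$ such that

$$\|u\|_{2\rho}\le C\int_{B_2}|u|\qquad\text{whenever }E(\partial)u=0\text{ on }B_2. \tag{4.2}$$

Fix this $\rho$, and write $M(u)=1+\int_{B_1}|u|$. The next lemma controls a conditional log density by its size on a smaller ball. The use of a high power of a cutoff is familiar from Mitidieri and Pohozaev (2001).

LEMMA 4.2. *If $E(\partial)u=0$ near $\overline B_3$ and $\int_{B_3}e^{-u}=1$, then $\|u\|_{2\rho}\le CM(u)$, where $C$ depends only on $E$.*

PROOF. Let $m$ be the even degree of $E$, and put $\chi=(9-|y|^2)_+^L$. Uniformly on $B_3$,

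$$E(\partial)\chi=(9-|y|^2)^{L-m}\{L^mE(2y)+O(L^{m-1})\}\qquad(L\to\infty).$$

Fix $L>m$ so large that this is positive for $1\le|y|<3$. Integration by parts gives $\int uE(\partial)\chi=0$. Also $\int_{B_3}u^-\le\int_{B_3}e^{-u}=1$. Therefore $\int_{B_2\setminus B_1}u^+\le CM(u)$, and (4.2) completes the proof. ∎

Suppose also that $d_1\ge1$. We call the function $h(x,\cdot)$ a *slice* of $h$, and we need a way to compare different slices.

Let $\mathcal A=\{0,\dots,N-1\}^{d_1}$, and let $\Pi$ be the span of the monomials $x^\alpha$, $\alpha\in\mathcal A$. Interpolation from $\Pi$ on the grid $\mathcal A$ is unique. We can therefore fix $\kappa\in(0,1/4)$ such that $\det(t_\beta^\alpha/\alpha!)_{\beta,\alpha\in\mathcal A}$ stays bounded away from zero when all $|t_\beta-\beta|<\kappa$. For such $t_\beta$, call the points $x_\beta=c+\delta t_\beta$ a *stencil of size $\delta$ at $c$*.

Below, $Q$ is a sufficiently small fixed open cube about the origin in $\mathbf R^{d_1}$, and $\overline Q\times\overline B_3\subset\Omega$. Stencils and their base points $c$ lie in $Q$. Constants written $C$ do not depend on $\delta$.

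LEMMA 4.3. *To each stencil there correspond linear operators $\Theta$ and $\Lambda_\beta(x)$, acting on functions of $y$, such that every $h\in V_{I+J}(\Omega)$ satisfies*

$$\Theta h(x,\cdot)=\sum_\beta\Lambda_\beta(x)h(x_\beta,\cdot)\qquad\text{on }B_1,\quad x\in Q. \tag{4.3}$$

*Moreover $\Theta1=1$, the function $x\mapsto\Lambda_\beta(x)1$ belongs to $\Pi$, and on $B_1$*

$$|\Theta u-u|\le C\delta\|u\|_\rho,\qquad|\Lambda_\beta(x)u|+|\nabla_x\Lambda_\beta(x)u|\le C_\delta\|u\|_\rho. \tag{4.4}$$

PROOF. Suppose an entire function $F(\eta)=\sum F_\gamma\eta^\gamma$ satisfies $|F(\eta)|\le Ae^{\sigma|\eta|}$. Cauchy's inequalities give

$$|F_\gamma|\le A(e\sigma)^{|\gamma|}/\gamma!,\qquad|\partial^\gamma u|\le\gamma!\,\rho^{-|\gamma|}\|u\|_\rho\ \text{ on }B_1. \tag{4.5}$$

So if $e\sigma\le\rho/2$, the series $F(\partial_y)u$ converges on $B_1$ and is bounded there by $CA\|u\|_\rho$.

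For $\alpha\in\mathcal A$, let $\Phi_\alpha(x,\eta)$ solve the ordinary differential equations $p_l(\partial_{x_l},\eta)\Phi_\alpha=0$, with $\partial_x^{\alpha'}\Phi_\alpha(0,\eta)=1\{\alpha'=\alpha\}$ for $\alpha'\in\mathcal A$. It is a product of one-variable solutions and is entire in $(x,\eta)$. It satisfies

$$\Phi_\alpha(x,0)=x^\alpha/\alpha!,\qquad\Phi_\alpha(\delta x,\eta)=\delta^{|\alpha|}\Phi_\alpha(x,\delta\eta),\qquad|\Phi_\alpha(x,\eta)|\le C|x|^{|\alpha|}e^{C|x||\eta|}.$$

For $|x|=1$ the bound follows from Gronwall's inequality, after the $j$th derivative of each factor is divided by $(1+|\eta|)^j$. Homogeneity extends it to all complex $x$.

Let $h$ be a polynomial solution of $J$, and put $h_\alpha=\partial_x^\alpha h(c,\cdot)$. Uniqueness for the same equations gives

$$h(x,\cdot)=\sum_\alpha\Phi_\alpha(x-c,\partial_y)h_\alpha. \tag{4.6}$$

Form the matrix $G_{\beta\alpha}(\eta)=\Phi_\alpha(t_\beta,\delta\eta)$, and define

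$$\Theta(\eta)=\frac{\det G(\eta)}{\det G(0)},\qquad H(\eta)=\frac{\operatorname{adj}G(\eta)}{\det G(0)} .$$

Both are bounded by $Ce^{C\delta|\eta|}$. Evaluate (4.6) on the stencil and apply Cramer's rule:

$$\delta^{|\alpha|}\Theta(\partial_y)h_\alpha=\sum_\beta H_{\alpha\beta}(\partial_y)h(x_\beta,\cdot). \tag{4.7}$$

Thus (4.3) holds for polynomial solutions, with $\Theta=\Theta(\partial_y)$ and

$$\Lambda_\beta(x)=\sum_\alpha\delta^{-|\alpha|}(\Phi_\alpha(x-c,\cdot)H_{\alpha\beta})(\partial_y).$$

These symbols and their $x$-derivatives have exponential type at most a constant times the side of $Q$. For $Q$ small enough, (4.5) gives (4.4); the factor $\delta$ appears because $\Theta(0)=1$. The assertions about constants follow by setting $\eta=0$. Finally, (F2) and (4.2) extend (4.3) to all of $V_{I+J}(\Omega)$. ∎

LEMMA 4.4. *Let $h_\nu\in V_{I+J}(\Omega)$, and let $x\mapsto h(x,\cdot)$ be continuous on $\overline Q$ in the norm $\|\cdot\|_\rho$. Suppose that each $x\in Q$ is a limit of points $x_\nu$ for which $\|h_\nu(x_\nu,\cdot)-h(x,\cdot)\|_\rho\to0$. Then $h$ solves $I$ on $Q\times B_1$ in the sense of distributions.*

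PROOF. Let $P=\sum_\alpha\xi^\alpha P_\alpha(\eta)$ be one of the generators of $I$, of degree $m<N$. Put

$$\Gamma_\beta(\eta)=\delta^{-m}\sum_\alpha P_\alpha(\delta\eta)H_{\alpha\beta}(\eta),\qquad\text{so that }|\Gamma_\beta(\eta)|\le C\delta^{-m}e^{C\delta|\eta|}.$$

By (4.7), every polynomial solution $g$ of $J$ satisfies

$$\sum_\beta\Gamma_\beta(\partial_y)g(x_\beta,\cdot)=\Theta\,\{P(\partial)g\}(c,\cdot). \tag{4.8}$$

For small $\delta$, (F2) and (4.2) show that the left side vanishes for $g=h_\nu$. Approximate the points $c+\delta\beta$ as in the hypothesis. By (4.5) and dominated convergence, the left side also vanishes for $g=h$ and $x_\beta=c+\delta\beta$.

This identity is invariant under translation of $c$. After mollifying in $x$ we may therefore assume that $h$ is smooth.

Fix $(c,y_0)$, and write $h=g+r$, where $g$ is the Taylor polynomial of degree $m$ at that point. Since $m<N$, $g$ solves $J$, and for this $g$ the value of (4.8) is the constant $P(\partial)h(c,y_0)$. For the remainder,

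$$|\partial_y^\gamma r(c+\delta\beta,y_0)|\le\begin{cases}C\delta^{m+1-|\gamma|},&|\gamma|\le m,\\ C\gamma!\,\rho^{-|\gamma|},&|\gamma|>m.\end{cases}$$

By (4.5), its contribution to the left side of (4.8) at $y_0$ is $O(\delta)$. Letting $\delta\to0$ gives $P(\partial)h(c,y_0)=0$. ∎

## 5. Closedness of the null family

THEOREM 5.1. *If $I$ is separated and $f_\nu\in\mathcal F_I$ converge weakly to $q\in\mathcal P$, then $q\in\mathcal F_I$.*

REMARKS. The functions $\log f_\nu$ need not converge. Their additive parts may place nearly all the mass on a sparse set of slices, and the conditional densities could at first sight be concentrated at points that vary wildly between slices. The proof shows that the slices carrying mass have a common order of magnitude, and then that this order is bounded.

PROOF. The conclusion is local. After a translation and dilation, assume $\overline Q\times\overline B_3\subset\Omega$. We show that $\log q$ solves $I$ on $Q\times B_1$, passing freely to subsequences. The cases $d_1=0$ and $d_2=0$ are left to the end.

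By Lemma 4.1, $\log f_\nu=a_\nu(x)+h_\nu(x,y)$, with $a_\nu$ additive and $h_\nu\in V_{I+J}(\Omega)$. Define

$$b_\nu(x)=\log\int_{B_3}e^{h_\nu(x,y)}dy,\qquad u_{\nu,x}=b_\nu(x)-h_\nu(x,\cdot),\qquad v_{\nu,x}=u_{\nu,x}-u_{\nu,x}(0),$$

$$M_\nu(x)=M(u_{\nu,x}),\qquad w_\nu(x)=\int_{B_1}e^{-u_{\nu,x}},\qquad\mu_\nu(dx)=e^{a_\nu+b_\nu}dx\ \text{ on }Q.$$

Thus $e^{-u_{\nu,x}}$ is the conditional density on $B_3$, and Lemma 4.2 applies to $u_{\nu,x}$. The measures $\mu_\nu$ converge weakly to the measure $\mu$ with density $\int_{B_3}q(x,y)\,dy$.

The function $u_{\nu,x}$ takes the value $\log(|B_1|/w_\nu(x))$ somewhere in $B_1$. Hence

$$M_\nu(x)\le C\Big\{1+\sup_{B_1}|v_{\nu,x}|+\log\frac1{w_\nu(x)}\Big\}. \tag{5.1}$$

*Step 1: reference slices.* Let $2c_0$ be the minimum over $\overline Q$ of $\int_{B_1}q\,dy\big/\int_{B_3}q\,dy$, and put $\mathcal C_\nu=\{x\in Q:w_\nu(x)\ge c_0\}$. For every subcube $Q'$, the limit of $\int_{Q'}w_\nu\,d\mu_\nu$ is at least $2c_0\mu(Q')$. Since $w_\nu\le1$,

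$$\liminf\mu_\nu(\mathcal C_\nu\cap Q')\ge c_0\mu(Q')>0 .$$

In particular, the sets $\mathcal C_\nu$ become dense in $Q$.

Let $m_\nu\ge1$ be a median of $M_\nu$ under $\mu_\nu$ restricted to $\mathcal C_\nu$, and put $\mathcal S_\nu=\{x\in\mathcal C_\nu:M_\nu(x)\le m_\nu\}$. Along a subsequence, the closures of these sets converge in the Hausdorff metric to a compact set $\mathcal S$. Weak convergence gives $\mu(\mathcal S)\ge c_0\mu(Q)/2$, so $\mathcal S$ has a Lebesgue density point $c\in Q$.

For small $\delta$, each ball $|x-c-\delta\beta|<\kappa\delta$ meets $\mathcal S$. Consequently, for every small $\delta$ and all sufficiently large $\nu$, the set $\mathcal S_\nu$ contains a stencil of size $\delta$.

Use such a stencil in (4.3), and substitute $h_\nu=b_\nu-u_\nu$. The result is

$$b_\nu(x)-\Theta u_{\nu,x}(y)=\pi_\nu(x)+r_\nu(x,y), \tag{5.2}$$

where $\pi_\nu=\sum_\beta b_\nu(x_\beta)\Lambda_\beta(x)1$ and $r_\nu=-\sum_\beta\Lambda_\beta(x)u_{\nu,x_\beta}$. These quantities depend on $\delta$. By Lemmas 4.2 and 4.3, on $Q\times B_1$,

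$$\pi_\nu\in\Pi,\qquad|r_\nu|+|\nabla_xr_\nu|\le C_\delta m_\nu,\qquad|\Theta u_{\nu,x}-u_{\nu,x}|\le C\delta M_\nu(x). \tag{5.3}$$

*Step 2: comparison of slices.* Subtracting from (5.2) its value at $y=0$ gives

$$|v_{\nu,x}(y)+r_\nu(x,y)-r_\nu(x,0)|\le C\delta M_\nu(x). \tag{5.4}$$

Insert this in (5.1), with one fixed $\delta$ small enough to absorb the term in $M_\nu(x)$. For all $x\in Q$ and large $\nu$ we obtain

$$M_\nu(x)\le C_1\{m_\nu+\log(1/w_\nu(x))\}.$$

Put $\mathcal G_\nu(L)=\{x\in Q:M_\nu(x)\le Lm_\nu\}$. For some $L_0\geq C_1$ and all $L\ge L_0$, this set contains $\mathcal C_\nu$, and $w_\nu\le e^{1-L/C_1}$ outside it. Hence

$$\int_{(Q\setminus\mathcal G_\nu(L))\times B_1}f_\nu\le Ce^{-L/C_1}. \tag{5.5}$$

Now apply (5.4) with an arbitrary small $\delta$. For large $\nu$ and $x,x'\in\mathcal G_\nu(L)$,

$$\|v_{\nu,x}\|_{2\rho}\le CLm_\nu,\qquad\sup_{B_1}|v_{\nu,x}-v_{\nu,x'}|\le(CL\delta+C_\delta|x-x'|)\,m_\nu. \tag{5.6}$$

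Say that functions $\theta_\nu(x,y)$ *converge on good slices* to $\theta$ if $x\mapsto\theta(x,\cdot)$ is continuous on $\overline Q$ in $\|\cdot\|_\rho$ and

$$\sup_{x\in\mathcal G_\nu(L)}\|\theta_\nu(x,\cdot)-\theta(x,\cdot)\|_\rho\to0\qquad\text{for every }L\geq L_0.$$

By Montel's theorem, closed balls for $\|\cdot\|_{2\rho}$ are compact for $\|\cdot\|_\rho$. On such a ball, uniqueness of analytic continuation makes the metric $\|\cdot\|_\rho$ uniformly equivalent to the uniform metric on $B_1$. So (5.6) gives compactness and asymptotic equicontinuity on each $\mathcal G_\nu(L)$. Since $\mathcal G_\nu(L_0)$ becomes dense, the diagonal argument of the Arzelà–Ascoli theorem applies. Along a subsequence, $v_{\nu,x}/m_\nu$ converges on good slices to some $v_x$, with $v_x(0)=0$.

*Step 3: the medians are bounded.* Suppose $m_\nu\to\infty$. Some point of $\mathcal C_\nu$ has $M_\nu\ge m_\nu$, so (5.1) shows that $v$ is not identically zero. There are then a subcube $Q'$, balls $Y,Y'\subset B_1$ of equal radius, and $\varepsilon>0$ such that

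$$v_x(y')\ge v_x(y)+2\varepsilon\qquad(x\in Q',\ y\in Y,\ y'\in Y').$$

For large $\nu$ and $x\in Q'\cap\mathcal G_\nu(L)$, this gives $f_\nu(x,y')\le e^{-\varepsilon m_\nu}f_\nu(x,y)$. With (5.5),

$$\int_{Q'\times Y'}f_\nu\le e^{-\varepsilon m_\nu}+Ce^{-L/C_1}.$$

Letting $\nu\to\infty$ and then $L\to\infty$ contradicts $q>0$. Hence $m_\nu$ is bounded.

*Step 4: reduction to the $x$ variables.* Write $\langle\cdot\rangle$ for the average over $B_1$. Since $\int u_{\nu,x}^-\le1$, we have $\langle u_{\nu,x}\rangle\ge(M_\nu(x)-3)/|B_1|$. Fix a sufficiently small $\delta$ and average (5.2). By (5.3), there is $c_1>0$ such that

$$b_\nu(x)-\pi_\nu(x)=\langle r_\nu(x,\cdot)\rangle+\langle\Theta u_{\nu,x}\rangle\ge c_1M_\nu(x)-C_\delta\qquad(x\in Q).$$

The measures $\sigma_\nu(dx)=e^{a_\nu+\pi_\nu}dx=e^{\pi_\nu-b_\nu}\mu_\nu(dx)$ therefore satisfy

$$\sigma_\nu(Q)\le C_\delta,\qquad\sigma_\nu(Q\setminus\mathcal G_\nu(L))\le C_\delta e^{-c_1L}. \tag{5.7}$$

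Since $\Theta1=1$, we also have

$$\psi_\nu:=h_\nu-\pi_\nu=\langle r_\nu(x,\cdot)\rangle+\langle\Theta v_{\nu,x}\rangle-v_{\nu,x}.$$

By (5.3) and the compactness argument of Step 2, a subsequence of $\psi_\nu$ converges on good slices to some $\psi$.

Now $f_\nu\,dx\,dy=e^{\psi_\nu}\sigma_\nu(dx)\,dy$. By (5.5) and (5.7), its total variation distance from $e^\psi\sigma_\nu(dx)\,dy$ on $Q\times B_1$ tends to zero. So $\sigma_\nu(dx)\,dy$ converges weakly to $qe^{-\psi}dx\,dy$. It follows that

$$\log q-\psi=\ell(x),\qquad\sigma_\nu\to e^{\ell(x)}dx\ \text{ weakly}, \tag{5.8}$$

for a continuous function $\ell$ of $x$ alone.

*Step 5: interactions between blocks.* Write $\pi_\nu=\pi_\nu^0+\pi_\nu^1$, where $\pi_\nu^0\in\Pi$ is additive and $\pi_\nu^1$ lies in a fixed complement of the additive polynomials in $\Pi$. We show that $\pi_\nu^1$ is bounded. The exchange of coordinates used for this is the one underlying cyclical invariance in entropic transport (Bernton, Ghosal and Nutz, 2022).

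Suppose the norms $s_\nu$ of $\pi_\nu^1$ tend to infinity. We may assume $\pi_\nu^1/s_\nu\to\pi$, where $\pi$ is not additive. For some $i$, the map $S$ on $Q\times Q$ that exchanges the $i$th blocks of $x$ and $x'$ then fails to preserve $\pi(x)+\pi(x')$. As $S$ is an involution, it lowers this sum by at least some $2\varepsilon>0$ on an open box $O$. But $S$ preserves Lebesgue measure, and it preserves $a(x)+a(x')$ for every additive $a$. Therefore, for large $\nu$,

$$(\sigma_\nu\otimes\sigma_\nu)(SO)\le e^{-\varepsilon s_\nu}(\sigma_\nu\otimes\sigma_\nu)(O)\to0,$$

which contradicts (5.8).

We may thus assume $\pi_\nu^1\to\pi^1$. The measures $e^{-\pi_\nu^1}\sigma_\nu$ are products over the blocks, and so is their limit $e^{\ell-\pi^1}dx$. Hence $\ell-\pi^1$ is continuous and additive, and solves $I$ in the sense of distributions.

The functions $h_\nu-\pi_\nu^0$ belong to $V_{I+J}(\Omega)$ and converge on good slices to $\psi+\pi^1$. By Lemma 4.4, this limit also solves $I$. Therefore so does

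$$\log q=(\ell-\pi^1)+(\psi+\pi^1).$$

*The remaining cases.* If $d_2=0$, then $p_l=\xi_l^N$ and $h_\nu\in\Pi$. Step 5 applies directly, with $\pi_\nu=h_\nu$ and $\sigma_\nu=f_\nu\,dx$. Each $\pi_\nu^1$ solves $I$, so its limit does too, and $\log q-\pi^1$ is additive.

If $d_1=0$, there is only one slice, and $w_\nu$ stays bounded away from zero. Take $m_\nu=M_\nu$. Lemma 4.2 gives the convergent subsequence of Step 2, and Step 3 shows that $M_\nu$ is bounded. A subsequence of $\log f_\nu$ then converges uniformly on $B_1$, necessarily to $\log q$, which is therefore a solution. ∎

## 6. The main results

THEOREM 6.1. *Let $\Omega\subset\mathbf R^d$ be bounded, open and convex. Let $I$ be generated by finitely many real homogeneous polynomials of positive degree. The following are equivalent:*

- (a) *$\mathcal F_I$ is testable;*
- (b) *no member of $\mathcal P\setminus\mathcal F_I$ is invisible;*
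- (c) *$\mathcal F_I$ is closed in $\mathcal P$ under weak convergence;*
- (d) *$I$ is separated.*

PROOF. Clearly (a) implies (b). Theorem 3.1 shows that (b) implies (d), Theorem 5.1 that (d) implies (c), and Lemma 2.1 that (c) implies (a). ∎

A family that is not testable may still have testable consequences. These can be identified completely when the penalty vanishes on quadratic log densities, as Silverman's third-derivative penalty does.

THEOREM 6.2. *Under the assumptions of Theorem* 6.1, *suppose that every $P_j$ has degree at least three. Then $I$ contains a largest separated system $I^*$, possibly zero. A density $q\in\mathcal P$ is invisible for $\mathcal F_I$ if and only if $q\in\mathcal F_{I^*}$. For each $\alpha\in(0,1)$, a single sequence of tests of level $\alpha$ on $\mathcal F_I$ is consistent against all other members of $\mathcal P$.*

PROOF. The system $I^*$ of Lemma 3.1 is separated by Theorem 3.1, and all members of $\mathcal F_{I^*}$ are invisible. Theorem 6.1 supplies tests of $\mathcal F_{I^*}$ consistent against every other member of $\mathcal P$. These have level $\alpha$ on the smaller family $\mathcal F_I$.

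If $I_1\subset I$ is separated, the members of $\mathcal F_{I^*}$ are also invisible for $\mathcal F_{I_1}$. By Theorem 6.1 they belong to $\mathcal F_{I_1}$, so $I_1\subset I^*$ by (F1). ∎

## 7. Single operators and interaction models

For one homogeneous operator the criterion becomes a short list. Recall that $P$ is *elliptic* if it has no real zero other than the origin.

THEOREM 7.1. *Let $\Omega$ be bounded, open and convex, and let $I$ be generated by one nonzero real homogeneous polynomial $P$ of degree $m\ge1$.*

- (i) *If $P$ is elliptic, or $m=1$, or $d=m=2$ and $P$ is indefinite, then $\mathcal F_I$ is testable.*
- (ii) *If $P$ is a singular semidefinite quadratic form, then some alternatives in $\mathcal P$ are invisible and others can be detected consistently.*
- (iii) *In every other case, every probability density on $\Omega$ is invisible.*

REMARKS. The last case in (i) is $\partial_1\partial_2$ in suitable coordinates. So the equation of bivariate independence is the only non-elliptic homogeneous equation of order above one that gives a testable family. The same operator on a cube in $\mathbf R^3$ falls under (iii), which recovers the Shah–Peters theorem there.

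In case (iii), any $1-\alpha$ lower confidence bound for $R(f)$ that is valid over $\mathcal P$ is positive with probability at most $\alpha$, whatever the true density.

PROOF. The systems in (i) are separated by inspection.

In (ii), (S3) fails because $\nabla P$ vanishes at the real zeros, so there is an invisible alternative. In suitable coordinates $P(\partial)=\pm\Delta_y$, and every null density satisfies $\Delta_yf=|\nabla_y\log f|^2f\ge0$. This inequality passes to weak limits. Lemma 2.1 therefore gives consistency at every $q\in\mathcal P$ for which $\Delta_yq<0$ somewhere.

For (iii) it is enough to prove $I^*=0$, by Lemma 3.1 and because $\mathcal P$ is dense in $L^1$ among densities. Suppose $I^*\ne0$. Then its subspaces $W_i$ are proper.

First let $m=2$, so that $P$ is indefinite and $d\ge3$. The real zeros of $P$ contain a piece of hypersurface, and by (S1) they lie in $\bigcup W_i$. So $P$ vanishes on a hyperplane and is a product of two independent real linear forms. Both of the corresponding hyperplanes must be among the $W_i$. This contradicts independence, since $2(d-1)>d$.

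Now let $m\ge3$, so that $I^*$ is separated. At any zero $\zeta$ of $P$, the gradients of members of $I^*\subset I$ are multiples of $\nabla P(\zeta)$. Thus (S3) gives

$$0\ne\zeta\in W_i^{\mathbf C},\ P(\zeta)=0\quad\Longrightarrow\quad\nabla P(\zeta)\ne0\ \text{ and }\ \dim W_i=d-1. \tag{7.1}$$

Since $P$ is not elliptic, it has a real zero $\xi\ne0$, say in $W_1$. By (7.1), $W_1=\{L=0\}$ for a linear form $L$. By (S3), some $AP\in I^*$ has $A(\xi)\ne0$. This product vanishes on $W_1$, so $P=LB$ for a polynomial $B$ of positive degree. By (7.1), $B$ has no zero in $W_1^{\mathbf C}$ except the origin. This forces $\dim W_1=1$, and so $d=2$.

Any nonzero complex zero of $P$ can now be multiplied by a nonzero scalar so that its real part lies in $W_1$. By (S2) it belongs to one of at most two lines $W_i^{\mathbf C}$, and by (7.1) it is a simple root of the binary form $P$. Hence $m\le2$, a contradiction. ∎

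The next result covers graphical models, hierarchical interaction models, and projection pursuit models (Friedman, Stuetzle and Schroeder, 1984) with specified directions.

Given nonzero subspaces $U_1,\dots,U_p$, call a partition of them into groups *independent* if the spans of the groups are linearly independent. The common refinement of two independent partitions is independent, so there is a finest one.

COROLLARY 7.1. *Consider the densities in $\mathcal P$ whose logarithms are sums of smooth functions of $U_1,\dots,U_p$. Let $W_1,\dots,W_k$ be the spans of the groups in the finest independent partition. Then $q\in\mathcal P$ is invisible if and only if $\log q$ is a sum of smooth functions of $W_1,\dots,W_k$. All other members of $\mathcal P$ can be detected consistently.*

PROOF. By (F3), the model is $\mathcal F_I$, where $I$ is the ideal of $\bigcup U_j$. Each $U_j$ lies in one of the subspaces given by (S1) for $I^*$. This defines an independent partition, so every $W_i$ lies in $Z(I^*)$. Hence $I^*\subset K\subset I$. Apply Lemma 3.1, and then Theorem 6.1 to the separated system $K$. ∎

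For an undirected graphical model on a box, the only testable consequence is therefore the independence of its connected components.

COROLLARY 7.2. *Suppose that the $P_j$ are monomials. Then $\mathcal F_I$ is testable if and only if $V_I(\Omega)$ consists of the functions*

$$a_1(x^1)+\dots+a_k(x^k)+p(z),$$

*where $x^1,\dots,x^k$ are disjoint groups of coordinates, the $a_i$ are arbitrary smooth functions, and $p$ ranges over a finite-dimensional space of polynomials.*

PROOF. Here $Z$ is a union of coordinate subspaces. If $I$ is separated, the $W_i$ are coordinate subspaces and $Z=\{0\}\cup\bigcup W_i^{\mathbf C}$. By (4.1), $I'$ has no nonzero zero, so $I$ and $K$ agree in all high degrees. Apply (F3) to $K$ and a high power of the ideal of the origin to obtain the stated form.

Conversely, that form implies by (F1) that $I$ and $K$ agree in all high degrees. They then have the same nonzero zeros and the same spaces $T_\zeta$ at those zeros, so $I$ is separated. ∎

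These models include constant local dependence (Holland and Wang, 1987). They also include those minimum information dependence models of Sei and Yano (2022) whose canonical statistics, together with the constants, span a translation- and dilation-invariant space of polynomials. Their fit can thus be tested on $\Omega$ with no bound on the dependence parameters or on the roughness of the marginals.

## 8. Discussion

Choosing a penalty for its null family is a way of putting a model on trial. For the penalties considered here, Theorem 6.1 says when the data can refute that model whenever it is false. For a system that is not separated, the gap between a lightly smoothed fit and a null fit cannot be calibrated to give a valid test consistent against all alternatives. Some restriction on the arbitrary functions in the model is then needed.

Several questions remain. Lemma 2.1 establishes consistency only, and optimal separation rates are not considered. When some operators have order one or two, Theorem 6.1 decides testability, but we have not described the invisible set in general. Section 3 uses the boundedness and convexity of $\Omega$. Homogeneity is used throughout, so operators with lower-order terms or variable coefficients need further work.

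## REFERENCES

BERNTON, E., GHOSAL, P. and NUTZ, M. (2022). Entropic optimal transport: geometry and large deviations. *Duke Math. J.* **171** 3363–3400.

BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

EISENBUD, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, New York.

FRIEDMAN, J. H., STUETZLE, W. and SCHROEDER, A. (1984). Projection pursuit density estimation. *J. Amer. Statist. Assoc.* **79** 599–608.

GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

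HOEFFDING, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* **19** 546–557.

HOLLAND, P. W. and WANG, Y. J. (1987). Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods* **16** 863–876.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.

LE CAM, L. and SCHWARTZ, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

MITIDIERI, E. and POHOZAEV, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.* **234** 1–362.

NEYKOV, M., BALAKRISHNAN, S. and WASSERMAN, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49** 2151–2177.

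SEI, T. and YANO, K. (2022). Minimum information dependence modeling. arXiv:2206.06792.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

SUTHERLAND, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

TARTAR, L. (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium* **4** 136–212. Pitman, London.
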